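# Optimal Error Bounds for Stochastic Approximation Algorithms under Violated Kushner-Clark Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tadić showed that a bounded stochastic approximation algorithm whose noise violates the Kushner-Clark condition by $\varepsilon$ approaches its equilibria up to an error $\phi(\varepsilon)$, for an unspecified function with $\phi(0+)=0$. The smallest such function is studied here for mean fields that are differentiable near their equilibria. The field need not be a gradient, and the equilibria need not be isolated or attracting. If the equilibria are normally hyperbolic, the function is asymptotically linear, with an explicit slope. Otherwise, for a $C^3$ field, it is at least of order $\varepsilon^{3/5}$. A planar cubic field attains this exponent, and the sharp threshold is also found for each lower Hölder smoothness. For smooth fields in dimension at most three, all cases with exponent above $1/2$ are determined: the exact order is $\varepsilon^{m/(2m-1)}$, where $m$ is an odd integer computed from the field. This classification fails in dimension four. The upper bounds carry over to non-additive noise and to temporal-difference learning.

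## 1 Introduction

Almost sure convergence of stochastic approximation is usually derived from the Kushner-Clark condition [8], which a persistent bias destroys. Chen and Gao [4] treated such a bias when there is a globally stable equilibrium. Tadić [13, Theorem 1] allowed a general set $E_*$ of equilibria admitting a Lyapunov function. He showed that, under a violation of size $\varepsilon$, iterates confined to a compact set $Q$ come asymptotically within $\phi_Q(\varepsilon)$ of $E_*$. His theorem says only that $\phi_Q$ is monotone and tends to zero.

Later work has followed two lines. For general mean fields, qualitative robustness has been established through perturbed differential inclusions [2], [10] and through input-to-state stability [11]. For multimodal gradient problems, Hölder bounds are known. Tadić and Doucet [14] proved one with an unspecified exponent for analytic objectives. Bolte, Le, Moulines and Pauwels [3] obtained an exponent from Łojasiewicz and error-bound inequalities for semialgebraic objectives. To my knowledge, the optimal $\phi_Q$ has not been identified for non-gradient fields with non-isolated equilibria, nor is it known which rates can occur.

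These questions are addressed in Section 2. Theorem 1 gives the exact linear law. Theorem 2 shows that, for smooth fields in any dimension, no rate lies strictly between $\varepsilon$ and $\varepsilon^{3/5}$. Theorem 3 gives matching upper and lower bounds at degenerate equilibria, with exponents $3/5,5/9,7/13,\dots$. Theorems 2 and 3 are the main contribution. Non-additive noise is treated in Section 3 and temporal-difference learning in Section 4. The proofs are collected in the appendices.

## 2 Algorithms with Additive Noise

Consider the recursion

$$\theta^\varepsilon_{n+1}=\theta^\varepsilon_n+\gamma_{n+1}h(\theta^\varepsilon_n)+\gamma_{n+1}\xi^\varepsilon_{n+1},\qquad n\ge0. \tag{1}$$

Here $h:\mathbb R^d\to\mathbb R^d$ is Borel and locally bounded, $\gamma_n>0$ and $\varepsilon\ge0$. The noise may depend on the past iterates.

Let $E_*=\{h=0\}$, assumed non-empty. Put $t_n=\gamma_1+\dots+\gamma_n$ and $\eta(n,\tau)=\max\{j\ge n:t_j-t_n\le\tau\}$. The letter $Q$ always denotes a compact set, and $\Lambda_Q^\varepsilon=\bigcap_n\{\theta_n^\varepsilon\in Q\}$. For functions of $\varepsilon$, the notation $f\gtrsim g$ means $\liminf_{\varepsilon\to0+}f/g>0$, and $f\asymp g$ means $f\gtrsim g\gtrsim f$.

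For $1<s\le2$, the class $\mathcal C^s$ consists of the maps with a locally $(s-1)$-Hölder first derivative. For $2<s\le3$, it consists of those with a locally $(s-2)$-Hölder second derivative. In particular $C^3\subset\mathcal C^3$.

The assumptions are as follows.

**A1** $\gamma_n\to0$ and $t_n\to\infty$.

**A2** For each $Q$ there is a constant $C_Q$ such that, for all $\varepsilon\ge0$ and $\tau>0$,

$$\limsup_{n\to\infty}\ \sup_{n\le j<\eta(n,\tau)}\Big\|\sum_{i=n}^j\gamma_{i+1}\xi^\varepsilon_{i+1}\Big\|\le C_Q\varepsilon\tau\quad\text{w.p.1 on }\Lambda_Q^\varepsilon. \tag{2}$$

**A3** There is $v\in C^1(\mathbb R^d)$ such that (i) $\dot v=\nabla v^Th$ has a negative supremum on each compact set disjoint from $\bar E_*$, and (ii) $v(\bar E_*)\cap v(\mathbb R^d\setminus\bar E_*)$ has empty interior.

**A4** $h$ is $C^1$ on an open set $\mathcal O\supset\bar E_*$.

A1 – A3 are implied by the assumptions of [13]. A4 is additional. It makes $E_*$ closed, and it still permits discontinuities away from $E_*$.

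**The optimal bound.** Call a deterministic sequence $\{\vartheta_n\}\subset Q$ *$\varepsilon$-admissible* if its noise $(\vartheta_{n+1}-\vartheta_n)/\gamma_{n+1}-h(\vartheta_n)$ satisfies (2) with $C_Q=1$ for all $\tau$. With $\sup\emptyset=0$, define

$$\Phi_Q(\varepsilon)=\sup\Big\{\limsup_{n\to\infty}d(\vartheta_n,E_*):\{\vartheta_n\}\subset Q\text{ is }\varepsilon\text{-admissible}\Big\}.$$

It suffices to check (2) for rational $\tau$, so A2 gives

$$\limsup_{n\to\infty}d(\theta_n^\varepsilon,E_*)\le\Phi_Q(C_Q\varepsilon)\quad\text{w.p.1 on }\Lambda_Q^\varepsilon. \tag{3}$$

Conversely, every admissible sequence is a realization of (1). Hence $\Phi_Q(C_Q\,\cdot)$ is the smallest $\phi_Q$ for which [13, Theorem 1] holds for all noises satisfying (2). Upper bounds on $\Phi_Q$ apply to every such noise, while lower bounds describe the worst case.

**Types of equilibria.** For $\theta\in E_*$, let $A=Dh(\theta)$, $K=\ker A$ and $R=\operatorname{range}A$. Put $j(\theta)=\dim(K\cap R)$. Let $n_c$ be the number of eigenvalues of $A$ on the imaginary axis, counted with algebraic multiplicity. The point $\theta$ is called

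- *clean* if, near $\theta$, the set $E_*$ is a $C^1$ submanifold whose tangent space at $\theta$ is $K$;
- *normally hyperbolic* if it is clean and $n_c=\dim K$;
- *simply degenerate* if it is clean and $n_c=\dim K+1$.

At a normally hyperbolic point, let $\Pi_s,\Pi_u$ be the stable and unstable spectral projections of $A$, and let $N$ be the orthogonal projection onto $K^\perp$. Set $G(t)=e^{tA}\Pi_s$ for $t>0$ and $G(t)=-e^{tA}\Pi_u$ for $t<0$. Define

$$\kappa(\theta)=\max_{\|u\|=1}\int_{\mathbb R}\|G(t)^TNu\|\,dt=\sup_{\|b\|_\infty\le1}\Big\|N\int_{\mathbb R}G(t)b(-t)\,dt\Big\|. \tag{4}$$

Now let $h$ be $C^\infty$ near a simply degenerate point $\theta$. Near $\theta$, the set $E_*$ is a smooth manifold of clean points (Appendix C). For $p\in E_*$ near $\theta$, let $B_p$ be the map on the normal space $(T_pE_*)^\perp$ obtained by applying $Dh(p)$ and projecting orthogonally.

The only eigenvalue of $B_\theta$ on the imaginary axis is a simple zero. It continues to a smooth real eigenvalue $\mu(p)$ with a smooth unit eigenvector $w(p)$. Thus

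$$Dh(p)w(p)=u(p)+\mu(p)w(p), \tag{5}$$

where $u$ is a vector field tangent to $E_*$ and $u(\theta)\ne0$.

The *order* of $\theta$ is the least $m\ge1$ with $(u\cdot\nabla)^{m-1}\mu(\theta)\ne0$, or $\infty$ if there is none. Normally hyperbolic points have order $1$. Other equilibria are not assigned an order.

Several ingredients have precedents. The constant (4) is the classical peak-to-peak gain of the linearization, and linear error bounds near a hyperbolic attractor are standard. Degenerate manifolds of equilibria are studied, without perturbations, in the theory of bifurcation without parameters [6], [9]. In shadowing theory, Tikhomirov [15] proved that a Hölder exponent above $1/2$ forces structural stability. In optimization, error bounds are known to force the Morse-Bott property [12]. Theorem 2 is a rigidity statement of the same kind, but its threshold is $3/5$.

**Theorem 1** *Let A1, A3 and A4 hold.*

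*(i) If every point of $E_*\cap Q$ is normally hyperbolic, then*

$$\limsup_{\varepsilon\to0+}\Phi_Q(\varepsilon)/\varepsilon\le\kappa_Q:=\sup_{E_*\cap Q}\kappa<\infty.$$

*(ii) If $\theta\in\operatorname{int}Q$ is normally hyperbolic, then $\liminf_{\varepsilon\to0+}\Phi_Q(\varepsilon)/\varepsilon\ge\kappa(\theta)$.*

*In particular, $\Phi_Q(\varepsilon)=\kappa_Q\varepsilon+o(\varepsilon)$ in case (i) whenever $E_*\cap\operatorname{int}Q$ is dense in $E_*\cap Q$.*

Appendix B contains the proof.

**Theorem 2** *Let A1, A3 and A4 hold, and let $1<s\le3$.*

*(i) If $\theta\in E_*\cap\operatorname{int}Q$ is not normally hyperbolic and $h$ is $\mathcal C^s$ near $\theta$, then $\Phi_Q(\varepsilon)\gtrsim\varepsilon^{s/(2s-1)}$.*

*(ii) The exponent is optimal. The planar field*

$$h(x,y)=\big(y,\,-(x^2+y^2)^{(s-1)/2}y\big) \tag{6}$$

*is $\mathcal C^s$ and satisfies A3. Its origin is not normally hyperbolic, and $\Phi_Q(\varepsilon)\asymp\varepsilon^{s/(2s-1)}$ whenever $0\in\operatorname{int}Q$.*

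Appendices C and E contain the proof. Since $\Phi_Q$ is bounded and non-decreasing, the two theorems give the following.

**Corollary 1** *Let A1, A3 and A4 hold, with $h\in C^3(\mathcal O)$. The following are equivalent:*

*(a) every equilibrium is normally hyperbolic;*

*(b) for each $Q$ there is $L_Q$ such that $\Phi_Q(\varepsilon)\le L_Q\varepsilon$ for all $\varepsilon\ge0$;*

*(c) $\liminf_{\varepsilon\to0+}\varepsilon^{-3/5}\Phi_Q(\varepsilon)=0$ for each $Q$.*

*Condition (c) cannot be weakened to $\Phi_Q(\varepsilon)=O(\varepsilon^{3/5})$, even for cubic polynomial fields.*

The next theorem gives exact rates beyond the gap.

**Theorem 3** *Let A1, A3 and A4 hold, with $h\in C^\infty(\mathcal O)$.*

*(i) Suppose that $Q$ meets $E_*$ and that every equilibrium in a neighbourhood of $Q$ has odd order. Then the orders on $E_*\cap Q$ have a maximum $m$, and $\Phi_Q(\varepsilon)=O(\varepsilon^{m/(2m-1)})$.*

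*(ii) If $\theta\in\partial E_*\cap\operatorname{int}Q$ has odd order $m$, then $\Phi_Q(\varepsilon)\gtrsim\varepsilon^{m/(2m-1)}$. Here $\partial E_*$ is the boundary in $\mathbb R^d$.*

*(iii) If $\theta\in E_*\cap\operatorname{int}Q$ has $j(\theta)\le1$ and is not a point of odd order, then $\Phi_Q(\varepsilon)\gtrsim\varepsilon^\rho$ for every $\rho>1/2$.*

*(iv) The restriction on $j$ cannot be dropped. On $\mathbb R^2\times\mathbb R^2$, the field*

$$h(x,y)=\big(y,\,-[(x_1^2-x_2^3)^2+x_1^6+\|y\|^2]\,y\big) \tag{7}$$

*satisfies A3, and $\Phi_Q(\varepsilon)\asymp\varepsilon^{10/19}$ whenever $0\in\operatorname{int}Q$.*

Appendices D and E contain the proof. Since $\dim K+\dim R=d$, the condition $j\le1$ is automatic for $d\le3$. In any dimension, it holds along clean curves and clean hypersurfaces of equilibria.

**Corollary 2** *Under the assumptions of Theorem 3, let $U$ be an open set meeting $\partial E_*$, with $j\le1$ on $E_*\cap U$. Suppose that, for some $\rho>1/2$, one has $\Phi_Q(\varepsilon)=O(\varepsilon^\rho)$ for all $Q\subset U$. Then all equilibria in $U$ have odd order, these orders have a maximum $m$, and*

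$$\Phi_Q(\varepsilon)\asymp\varepsilon^{m/(2m-1)}$$

*for every $Q\subset U$ whose interior contains a point of $\partial E_*$ of order $m$.*

Indeed, part (iii) forces odd orders, part (ii) bounds them, and parts (i) and (ii) give the rate. Every odd $m$ occurs: for (6) with $s=m$, one has $u=(1,0)$ and $\mu=-x^{m-1}$.

## 3 Algorithms with Non-Additive Noise

Consider next

$$\theta^\varepsilon_{n+1}=\theta^\varepsilon_n+\gamma_{n+1}H^\varepsilon_{n+1}(\theta^\varepsilon_n)+\gamma_{n+1}\rho^\varepsilon_{n+1}, \tag{8}$$

where the $H_n^\varepsilon$ are random functions and the $\rho_n^\varepsilon$ are random vectors. The conditions below are those of [13, Section 3] in this notation. They are required for all $Q$, $\varepsilon\ge0$ and $\tau>0$.

**B1** $h$ is locally Lipschitz. For each fixed $\theta\in Q$, the sequence $H_n^\varepsilon(\theta)-h(\theta)$ satisfies the inequality in (2) w.p.1, with a constant $C_Q'$.

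**B2** There are random variables $\psi_n$ bounding both the norm and the Lipschitz constant of $H_n^\varepsilon$ on $Q$ such that, w.p.1,

$$W(t):=\limsup_{n\to\infty}\sum_{n\le i<\eta(n,t)}\gamma_{i+1}\psi_{i+1}\to0\quad\text{as }t\to0+.$$

**B3** $\limsup_n\sum_{n\le i<\eta(n,\tau)}\gamma_{i+1}\|\rho^\varepsilon_{i+1}\|\le C_Q''\varepsilon\tau$ w.p.1 on $\Lambda_Q^\varepsilon$.

**Theorem 4** *Under A1 and B1 – B3, the algorithm (8) satisfies (3) with $C_Q=C_Q'+C_Q''$. Its asymptotic error on $\Lambda_Q^\varepsilon$ is therefore at most $(\kappa_QC_Q+o(1))\varepsilon$ in the setting of Theorem 1(i), and $O(\varepsilon^{m/(2m-1)})$ in that of Theorem 3(i).*

The reduction to additive noise is the route indicated in [13]. Appendix F supplies the details.

## 4 Temporal-Difference Learning

Let $\{X_n\}$ be an irreducible finite Markov chain with invariant law $\pi$. Let $\alpha\in(0,1)$ and $\lambda\in[0,1]$. For a cost $g$ and an approximator $f$, the algorithm is

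$$\theta^\lambda_{n+1}=\theta^\lambda_n+\gamma_{n+1}\delta_{n+1}(\theta_n^\lambda)\sum_{i=0}^n(\alpha\lambda)^{n-i}\nabla_\theta f(\theta_i^\lambda,X_i),$$

where $\delta_{n+1}(\theta)=g(X_n,X_{n+1})+\alpha f(\theta,X_{n+1})-f(\theta,X_n)$.

Let $f_*(x)=E(\sum_n\alpha^ng(X_n,X_{n+1})\mid X_0=x)$ and $J_*(\theta)=\frac12\sum_x\pi(x)(f_*(x)-f(\theta,x))^2$. Put $h=-\nabla J_*$.

**D1** $n\gamma_n$ has a finite positive limit, and each $f(\cdot,x)$ is $C^2$.

**D2** $J_*$ is Morse-Bott, that is, all zeros of $h$ are clean.

In this setting, the qualitative bound of [13, Theorem 4] becomes linear.

**Theorem 5** *Under D1 and D2, each $Q$ admits a constant $L_Q$ such that, for all $\lambda\in[0,1]$,*

$$\limsup_{n\to\infty}d(\theta_n^\lambda,E_*)\le L_Q(1-\lambda)\quad\text{w.p.1 on }\bigcap_n\{\theta_n^\lambda\in Q\}.$$

Appendix F contains the proof.

## 5 Conclusion

For $C^3$ mean fields, the error bound of [13] can be taken linear exactly when the equilibria are normally hyperbolic. Any bound of size $o(\varepsilon^{3/5})$ already forces this. For smooth fields with $j\le1$, and hence for all smooth fields in dimension at most three, the exponents above $1/2$ are exactly $1,3/5,5/9,7/13,\dots$.

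Exponents at or below $1/2$ have not been classified here. For $j\ge2$, the gap $(3/5,1)$ persists, but the full set of exponents in $(1/2,3/5)$ is left open.

## Appendix A: Limit Curves and Closed Paths

Throughout the appendices, $c$ and $C$ denote positive constants independent of the small parameters. An *$\varepsilon$-path* is a Lipschitz curve $x$ in $Q\cap\mathcal O$ with $\|\dot x-h(x)\|\le\varepsilon$ a.e.

We first recall the ODE method (compare [1], [8]). Take an $\varepsilon$-admissible sequence with set of limit points $\mathcal L$, and put $\vartheta(t)=\vartheta_n$ on $[t_n,t_{n+1})$. By A1 and the boundedness of $h$ on $Q$,

$$\limsup_{t\to\infty}\sup_{0\le\tau'\le\tau}\Big\|\vartheta(t+\tau')-\vartheta(t)-\int_t^{t+\tau'}h(\vartheta(r))\,dr\Big\|\le\varepsilon\tau.$$

The shifts of $\vartheta$ are thus asymptotically equicontinuous. Given $T_i\to\infty$, pass to a subsequence along which $\vartheta(T_i+\cdot)$ converges locally uniformly to a Lipschitz curve $x:\mathbb R\to\mathcal L$, and $h(\vartheta(T_i+\cdot))$ converges weakly in $L^2_{\rm loc}$ to some $\hat h$. Then $\|\dot x-\hat h\|\le\varepsilon$ a.e.

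Such a *limit curve* passes through every point of $\mathcal L$. If $\mathcal L\subset\mathcal O$, then $\hat h=h(x)$ and $x$ is an $\varepsilon$-path. In general, while $x$ lies in an open set on which $\dot v\le-\beta$, weak convergence gives

$$\frac{d}{dt}v(x(t))\le-\beta+\varepsilon\max_Q\|\nabla v\|\quad\text{a.e.} \tag{9}$$

The first lemma is the conclusion of [13, Theorem 1]. A proof is included because [13] does not contain one.

**Lemma 1** *Under A1, A3 and A4, $\Phi_Q(\varepsilon)\to0$ as $\varepsilon\to0$.*

*Proof.* Otherwise there are $\varepsilon_i\to0$ and $\varepsilon_i$-admissible sequences with limit points $p_i\to p\notin E_*$. The limit curves through $p_i$ have uniformly bounded speed, so they stay for a fixed time in a small ball around $p$. By (9), for large $i$ the values of $v$ on each of them cover a fixed open interval $I\subset v(\mathbb R^d\setminus E_*)$.

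By A3(ii), choose $\ell\in I\setminus v(E_*)$. The compact set $Q\cap\{v=\ell\}$ has a neighbourhood on which $\dot v\le-\beta<0$. Fix a large $i$ with $\varepsilon_i\max_Q\|\nabla v\|<\beta$.

For this sequence, $v(\vartheta_n)$ has limit points on both sides of $\ell$, so it crosses some interval $[\ell,\ell+\delta]$ upwards infinitely often. Shift time to the last index in each crossing at which $v(\vartheta_n)\le\ell$. By asymptotic equicontinuity, the durations of the crossings are bounded below. We obtain a limit curve with $v(x(0))=\ell$ and $v(x(t))\ge\ell$ for small $t>0$. This contradicts (9). ∎

Upper bounds are proved in the following setting. Take $\varepsilon=\varepsilon_i\to0$ and admissible sequences with $D=\limsup_nd(\vartheta_n,E_*)>0$; the index $i$ is suppressed. By Lemma 1, $D\to0$. Along a subsequence there are $\varepsilon$-paths $x:\mathbb R\to Q$ with

$$d(x(t),E_*)\le D=d(x(0),E_*),\qquad\|\dot x\|\le CD+\varepsilon,\qquad x(0)\to\theta\in E_*\cap Q. \tag{10}$$

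Lower bounds come from the next lemma.

**Lemma 2** *Let $x$ be an $\varepsilon$-path on a compact interval. Suppose that its endpoints coincide, or are joined by a Lipschitz curve in $Q\cap\mathcal O$ on which $\|h\|<\varepsilon$. Then $\Phi_Q(\varepsilon)\ge\max_td(x(t),E_*)$.*

*Proof.* The joining curve becomes an $\varepsilon$-path when traversed slowly enough. So $x$ extends to a periodic $\varepsilon$-path. The sequence $\vartheta_n=x(t_n)$ has noise

$$\frac1{\gamma_{n+1}}\int_{t_n}^{t_{n+1}}\big(\dot x(t)-h(x(t_n))\big)\,dt,$$

whose norm is at most $\varepsilon+o(1)$. It is therefore admissible, and by A1 it accumulates at every point of the path. ∎

Near an equilibrium, $d(x,E_*)\ge c\|h(x)\|$. When Lemma 2 is applied, it therefore suffices to bound $\|h\|$ from below at one point of the path.

## Appendix B: Proof of Theorem 1

Let $\theta$ be normally hyperbolic. At nearby equilibria, the kernel of $Dh$ contains the tangent space of $E_*$, and $d-\dim K$ eigenvalues stay away from the imaginary axis. These equilibria are thus normally hyperbolic. Their functions $G$ vary continuously and decay at a uniform exponential rate. Hence $\kappa$ is continuous, and $\kappa_Q<\infty$ in (i).

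*(i)* It suffices to show that, in (10), $\limsup D/\varepsilon\le\kappa(\theta)$ whenever $\theta$ is normally hyperbolic. Assume $D/\varepsilon\to\kappa^*\in(0,\infty]$. Let $q\in E_*$ be nearest to $x(0)$.

The curves $(x-q)/D$ are uniformly Lipschitz and have norm one at time zero. A subsequence converges locally uniformly to a curve $z$. Since $h$ is $C^1$ and $h(q)=0$,

$$\dot z=Az+b,\qquad\|b\|_\infty\le1/\kappa^*.$$

The sets $(E_*-q)/D$ converge locally to $K$. Hence $\|Nz(t)\|\le1=\|Nz(0)\|$.

We have $\mathbb R^d=K\oplus R$, and $N$ is injective on $R$. Thus $(\Pi_s+\Pi_u)z$ is a bounded solution of a hyperbolic linear equation, so it equals $G*b$. By (4),

$$1=\|N(G*b)(0)\|\le\kappa(\theta)/\kappa^*.$$

*(ii)* Fix $\delta\in(0,1)$. Choose a compactly supported $b$ with $\|b\|_\infty\le1$ and $\|N(G*b)(0)\|\ge\kappa(\theta)-\delta$. Put

$$z(t)=(G*b)(t)+\int_{-\infty}^t(I-\Pi_s-\Pi_u)b(r)\,dr.$$

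Then $\dot z=Az+b$, and $Az(t)\to0$ as $|t|\to\infty$. Choose $T>0$ with $\|Az(\pm T)\|<1/2$.

For small $\varepsilon$, the curve $\theta+(1-\delta)\varepsilon z$ is an $\varepsilon$-path on $[-T,T]$, and $\|h\|<\varepsilon$ on the segment joining its ends. At time zero, its distance from $E_*$ is $(1-\delta)\varepsilon\|Nz(0)\|+o(\varepsilon)$. Apply Lemma 2 and let $\delta\to0$.

The last assertion of the theorem follows from the continuity of $\kappa$. ∎

## Appendix C: Proof of Theorem 2(i)

Take $\theta=0$ and put $\sigma=\min\{s,2\}$. Let $P$ be the orthogonal projection onto $R$. By the implicit function theorem, near $0$ the set $\{Ph=0\}$ is a graph $\{e(k):k\in K\text{ small}\}$. Here $e(k)-k\in K^\perp$, $e(0)=0$, $De(0)$ is the inclusion of $K$, and $e$ is as smooth as $h$.

This graph contains $E_*$ locally. Hence $0$ is clean exactly when $\bar h=h\circ e$ vanishes near $0$. In that case nearby equilibria are also clean, since the rank of $Dh$ is lower semicontinuous.

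**Lemma 3** *If $0$ is not clean, or if $A$ has a non-zero purely imaginary eigenvalue, then $\Phi_Q(\varepsilon)\gtrsim\varepsilon^{1/\sigma}$.*

*Proof.* Suppose that $0$ is not clean. Let $H>0$ be a $(\sigma-1)$-Hölder constant of $D\bar h$ near $0$, in the operator norm. Fix a small $k_1$ with $\bar h(k_1)\ne0$.

For small $t>0$, the function $\|\bar h\|+t\|D\bar h\|$ vanishes at $0$ and exceeds $16Ht^\sigma$ at $k_1$. It therefore equals $16Ht^\sigma$ at some point $k_0$ of the segment between them. On the ball of radius $t$ around $k_0$,

$$\|\bar h\|\le17Ht^\sigma,\qquad\|D\bar h\|\le17Ht^{\sigma-1}.$$

At some point $k_2$ with $\|k_2-k_0\|\le t/2$, the affine approximation of $\bar h$ at $k_0$ has norm at least

$$\max\{\|\bar h(k_0)\|,\tfrac t2\|D\bar h(k_0)\|\}\ge\tfrac{16}3Ht^\sigma.$$

Hence $\|\bar h(k_2)\|\ge4Ht^\sigma$, and $\bar h$ has no zero within $t/5$ of $k_2$. Since $e$ does not decrease distances, $d(e(k_2),E_*)\ge t/5$. The constant curve $e(k_2)$ is a closed $17Ht^\sigma$-path, so Lemma 2 applies.

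In the second case, $\dot z=Az$ has a periodic solution with $Az(0)\ne0$. For small $L$, the curve $Lz$ is a closed $CL^\sigma$-path with $\|h(Lz(0))\|\ge cL$. ∎

The next lemma constructs paths that move back and forth along a curve of equilibria.

**Lemma 4** *Let $\Gamma$ and $w$ be $C^1$ curves defined near $a=0$, with $\Gamma(a)\in E_*$, $\Gamma(0)=0$ and $\Gamma'(0)\ne0$. Suppose that*

$$Dh(\Gamma(a))w(a)=\Gamma'(a)+\mu(a)w(a)+O(|a|^{r-1}),$$

*where $r>1$ and $\mu$ is continuous.*

*(i) If $\mu\equiv0$ and $\sigma r\ge2r-1$, then $\Phi_Q(\varepsilon)\gtrsim\varepsilon^{r/(2r-1)}$.*

*(ii) If $\sigma=2$ and $\mu(a)=\lambda a^l+o(|a|^l)$ with $\lambda\ne0$ and $l$ odd, then $\Phi_Q(\varepsilon)\gtrsim\varepsilon^{1/(1+b)}$, where $b=\min\{1,(r-1)/(l+1)\}$.*

*Proof.* For a scalar function $a(t)$ with $a$ and $\dot a$ small, put $X=\Gamma(a)+\dot a\,w(a)$. Expanding $h$ at $\Gamma(a)$ gives

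$$\dot X-h(X)=(\ddot a-\mu(a)\dot a)w(a)+O\big(|a|^{r-1}|\dot a|+|\dot a|^\sigma\big). \tag{11}$$

When $a=0$, we have $\|h(X)\|\ge c|\dot a|$, because $Aw(0)=\Gamma'(0)\ne0$.

(i) Take $a(t)=L\sin(L^{r-1}t)$. Then (11) is $O(L^{2r-1})$ and $\dot a(0)=L^r$. Apply Lemma 2.

(ii) Let $F(a)=\int_0^a\mu$. For small $Y>0$, solve

$$\dot a=F(a)-Y\operatorname{sign}\lambda,\qquad a(0)=0.$$

The solution runs monotonically between the two zeros of the right side adjacent to $0$. Thus $|a|\le CY^{1/(l+1)}$, $|\dot a|\le Y=|\dot a(0)|$, and $\dot a(t)\to0$ as $|t|\to\infty$. Since $\ddot a=\mu(a)\dot a$, the curve $X$ is an $\varepsilon$-path with $\varepsilon=CY^{1+b}$.

Join $X(T)$ to $\Gamma(a(T))$ by a segment, follow $\Gamma$ to $\Gamma(a(-T))$, and take the segment to $X(-T)$. For large $T$, we have $\|h\|<\varepsilon$ on this curve. Apply Lemma 2. ∎

We now prove the theorem. Since $1/\sigma\le s/(2s-1)$, Lemma 3 lets us assume that $0$ is clean and that $A$ has no non-zero purely imaginary eigenvalue. As $0$ is not normally hyperbolic, $V=K\cap R\ne\{0\}$.

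*Case 1: $s\le2$.* Choose $0\ne u\in V$ and $w$ with $Aw=u$. Apply Lemma 4(i) with $\Gamma(a)=e(au)$, constant $w$, and $r=s$.

*Case 2: $s>2$ and $K\cap\operatorname{range}A^2\ne\{0\}$.* Choose $w_1,w_2$ with $Aw_2=w_1$ and $Aw_1=u\in K\setminus\{0\}$. Put

$$X=e(au)+\dot a\,w_1+\ddot a\,w_2,\qquad a(t)=L\sin(L^{1/2}t).$$

Both $\dot X$ and $h(X)$ equal $\dot a\,u+\ddot a\,w_1+O(L^{5/2})$. Also $\|h(X(0))\|\ge cL^{3/2}$. Lemma 2 gives $\Phi_Q(\varepsilon)\gtrsim\varepsilon^{3/5}$, which suffices because $3/5\le s/(2s-1)$.

*Case 3: $s>2$ and $K\cap\operatorname{range}A^2=\{0\}$.* We first record an identity valid at any clean point when $s>2$. Suppose that $Aw=u\in K$ and

$$D^2h(0)(u,w)-D^2e(0)(u,u)=k-Az+q,\qquad k\in K. \tag{12}$$

For $\Gamma(a)=e(au+a^2k/2)$, Taylor's formula gives

$$Dh(\Gamma(a))(w+az)=\Gamma'(a)+aq+O(|a|^{s-1}). \tag{13}$$

The aim is to choose $u$ so that $q$ can be taken parallel to $w$.

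Let $S:R\to K^\perp$ be the inverse of $A|_{K^\perp}$, and let $[\,\cdot\,]$ denote classes in $\mathbb R^d/(K+R)$. This quotient has dimension $\dim V$. The map $u\mapsto[Su]$ is injective on $V$: if $Su=k+Az$, then $u=A^2z$, so $u=0$. It is therefore an isomorphism. Define a quadratic map $\Psi:V\to V$ by

$$[S\Psi(u)]=[D^2h(0)(u,Su)-D^2e(0)(u,u)].$$

There is a unit vector $u$ with $\Psi(u)=\lambda u$ for some real $\lambda$. This fact is due to Kaplan and Yorke [7], and the argument is short. It is trivial if $\dim V=1$. If it failed in higher dimension, the normalized tangential part of $\Psi$ would be an even self-map of the unit sphere homotopic to the identity. But even maps have even degree.

For this $u$, (12) holds with $w=Su$, $q=\lambda w$ and suitable $k,z$. By (13), Lemma 4 applies with $w(a)=w+az$, $\mu(a)=\lambda a$ and $r=s$.

If $\lambda=0$, part (i) gives the claim. If $\lambda\ne0$, part (ii) gives $\Phi_Q(\varepsilon)\gtrsim\varepsilon^{2/(s+1)}$. This suffices, since $2/(s+1)\le s/(2s-1)$ is equivalent to $(s-1)(s-2)\ge0$. ∎

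## Appendix D: Proof of Theorem 3(i)–(iii)

### Part (i)

Near a simply degenerate point, the order of every equilibrium is computed from the same $u$ and $\mu$ in (5). The order is therefore upper semicontinuous, and it has a maximum $m$ on $E_*\cap Q$.

Suppose that the bound fails. Then (10) holds with $\varepsilon=o(D^{2-1/m})$. In particular $D/\varepsilon\to\infty$, so $\theta$ is not normally hyperbolic, by Appendix B. It is thus simply degenerate, of odd order $l$ with $3\le l\le m$. Put

$$\delta=\varepsilon+D^2=o(D^{2-1/l}),\qquad T=MD^{1/l-1},$$

where the constant $M$ is fixed below. Then $DT\to0$ and $\delta T=o(D)$. By (10), $x(t)\to\theta$ uniformly for $|t|\le2T$.

*Coordinates.* Write

$$x=p+y\,w(p)+Z(p)\zeta,$$

where $p\in E_*$ is nearest to $x$. The columns of the smooth matrix $Z(p)$ form a basis of the $B_p$-invariant complement of $w(p)$. These are smooth coordinates near $\theta$, and $y$, $\zeta$, $\dot p$ are $O(D)$.

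Expand $h$ at $p$, use (5), and separate the components. This gives

$$\dot p=y\,u(p)+O(\|\zeta\|+\delta),\qquad\dot y=\mu(p)y+O(\delta),\qquad\dot\zeta=\tilde B(p)\zeta+O(\delta), \tag{14}$$

where $\tilde B(\theta)$ has no eigenvalue on the imaginary axis.

*The hyperbolic component.* Freeze $\tilde B$ at $\theta$. Integrate the stable part from $-2T$ and the unstable part from $2T$. For some $\beta>0$ and all $|t|\le2T$,

$$\|\zeta(t)\|\le CDe^{-\beta(2T-|t|)}+C\int_{-2T}^{2T}e^{-\beta|t-r|}\big(o(1)\|\zeta(r)\|+\delta\big)\,dr.$$

The weight $\omega(t)=\delta+De^{-\beta(2T-|t|)/2}$ satisfies $\omega(r)\le e^{\beta|t-r|/2}\omega(t)$. Hence

$$\max\frac{\|\zeta\|}{\omega}\le C+o(1)\max\frac{\|\zeta\|}{\omega},$$

and so $\|\zeta\|\le C\omega$. Since $T\ge MD^{-2/3}$ and $\delta\ge D^2$, it follows that $\zeta=O(\delta)$ on $[-T,T]$.

Change the signs of $w$ and $u$ if necessary. Then (10) gives

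$$y(0)=D+o(D),\qquad|y(t)|\le D+o(D)\quad(|t|\le T). \tag{15}$$

*The remaining component.* Let $\Gamma$ be the integral curve of $u$ with $\Gamma(0)=p(0)$, and let $a(t)=\int_0^ty$. Since $DT\to0$, (14) and Gronwall's inequality give $p(t)-\Gamma(a(t))=O(\delta T)$. Therefore $\dot y=\mu(\Gamma(a))\dot a+O(\delta)$. Integration yields, uniformly for $|t|\le T$,

$$y(t)=D+F(a(t))+o(D),\qquad F(a)=\int_0^a\mu(\Gamma(r))\,dr. \tag{16}$$

Because $\theta$ has order $l$ and $p(0)\to\theta$, we have $|F^{(l)}|\ge c$ on a fixed interval around $0$. Every zero of $F'$ there has even multiplicity, since the nearby equilibria have odd order. Thus $F$ is monotone on that interval.

The $l$-th finite difference of $F$ with step $a/l$, starting at $0$, has absolute value at least $c|a/l|^l$. By monotonicity and $F(0)=0$, it is at most $2^l|F(a)|$. Hence

$$|F(a)|\ge c_1|a|^l,$$

with $c_1>0$ independent of $D$ and $M$.

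Run time forwards if $F$ is non-decreasing, and backwards otherwise. As long as $y>0$, we have $F(a(t))\ge0$, and (16) gives $y\ge D/2$. By continuity this persists until $|t|=T$. At that time $|a|\ge DT/2=MD^{1/l}/2$, so

$$y\ge D+c_1(M/2)^lD+o(D).$$

With $M=2$, this contradicts (15). ∎

### Part (ii)

If $m=1$, then $K\ne\mathbb R^d$ because $\theta\in\partial E_*$. So $\kappa(\theta)>0$, and Theorem 1(ii) applies.

If $m>1$, let $\Gamma$ be the integral curve of $u$ through $\theta$. Then $\mu(\Gamma(a))=O(|a|^{m-1})$. By (5), Lemma 4(i) applies with $r=m$ and $\sigma=2$. ∎

### Part (iii)

Take $\theta=0$. By Lemma 3, we may assume that $0$ is clean and that $A$ has no non-zero purely imaginary eigenvalue. Then $j(0)=1$, and $A$ has exactly one non-trivial Jordan block for the eigenvalue zero. Let its size be $l+1$.

If $l=1$, the point is simply degenerate. For infinite order, the argument of part (ii) works with every $r$. For even order, $\mu\circ\Gamma$ has a zero of odd multiplicity. Then (5) and Lemma 4(ii), with $r$ large, give $\Phi_Q(\varepsilon)\gtrsim\varepsilon^{1/2}$.

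For $l\ge2$ we need a classical application of the Conley index [5]. The properties used are these:

- the index is constant under deformations that preserve an isolating neighbourhood;
- the empty set has trivial index;
- the index of a disjoint union is the wedge sum of the indices;
- the index of a hyperbolic equilibrium is a pointed sphere.

**Lemma 5** *The equation $\varphi^{(l)}=\varphi^2-1$ has a non-constant solution on $\mathbb R$ that is bounded together with each of its derivatives.*

*Proof.* Consider solutions on $\mathbb R$ of $\varphi^{(l)}=\varphi^2-b$ with $|b|\le1$. Let $\psi\ge0$ be a high power of a bump function, so that $|\psi^{(l)}|^2\le C\psi$. Integration by parts and the Cauchy-Schwarz inequality give

$$\int\varphi^2\psi\le C+C\Big(\int\varphi^2\psi\Big)^{1/2},$$

also for all translates of $\psi$. The integrals of $\varphi^2$ and $|\varphi^{(l)}|$ over unit intervals are thus uniformly bounded. Hence so is the vector $(\varphi,\dots,\varphi^{(l-1)})$.

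A large ball in $\mathbb R^l$ is therefore an isolating neighbourhood for all $|b|\le1$. For $b=-1$ there is no bounded orbit, so the index is also trivial for $b=1$.

For $b=1$, the two equilibria have characteristic equations $z^l=\pm2$, and at least one of them is hyperbolic. If they were the only bounded orbits, the index would have non-zero homology. So there is another bounded orbit. Its higher derivatives are bounded by differentiating the equation. ∎

Choose a Jordan chain for the block, with $Aw_1=u\in K\setminus\{0\}$ and $Aw_i=w_{i-1}$ for $2\le i\le l$. Then $\mathbb R^d=K+R+\mathbb Rw_l$. So (12) and (13) hold with $w=w_1$, $q=\lambda w_l$ and $s=3$, for suitable $k,z,\lambda$. Put

$$X=\Gamma(a)+\dot a(w_1+az)+\sum_{i=2}^la^{(i)}w_i,\qquad\Sigma=\sum_{i=2}^l|a^{(i)}|.$$

Expanding $h$ at $\Gamma(a)$ gives

$$\dot X-h(X)=(a^{(l+1)}-\lambda a\dot a)w_l+O\big(a^2|\dot a|+\dot a^2+|a|\Sigma+\Sigma^2\big).$$

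If $\lambda=0$, take $a(t)=L\sin(Lt)$. Then $X$ is a closed $CL^4$-path with $\|h(X(0))\|\ge cL^2$. Hence $\Phi_Q(\varepsilon)\gtrsim\varepsilon^{1/2}$.

If $\lambda\ne0$, take $a(t)=(2/\lambda)L^l\varphi(Lt)$, with $\varphi$ from Lemma 5. Then $a^{(l+1)}=\lambda a\dot a$. So $X$ is an $\varepsilon$-path with $\varepsilon=CL^{2l+2}$, and

$$h(X(t))=(2/\lambda)L^{l+1}\varphi'(Lt)u+O(L^{l+2}).$$

It remains to close the path. There are two cases.

- Suppose $\varphi'\to0$ at both ends of $\mathbb R$. The higher derivatives then tend to zero too, since all derivatives are bounded. Close the path along $\Gamma$ as in Lemma 4(ii), retaining a point where $\varphi'\ne0$.
- Otherwise $|\varphi'(r_i)|\ge c$ along a sequence with $|r_i|\to\infty$. For fixed $L$, the points $X(r_i/L)$ are bounded. Two of them, at times at least one apart, can be chosen arbitrarily close. Removing the mismatch by an affine function of time gives a closed $2\varepsilon$-path through one of them.

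In both cases $\|h\|\ge cL^{l+1}$ somewhere on the closed path. Lemma 2 gives $\Phi_Q(\varepsilon)\gtrsim\varepsilon^{1/2}$. ∎

## Appendix E: Proofs of Theorems 2(ii) and 3(iv)

Both fields have the form $h(x,y)=(y,-\chi(x,y)y)$, with $\chi>0$ for $y\ne0$. Thus $E_*=\{y=0\}$, and A3 holds with $v=\|y\|^2$.

**Lemma 6** *If $\chi(x,y)\ge c_0\|x\|^{r-1}$ on $Q$, where $c_0>0$ and $r>1$, then $\Phi_Q(\varepsilon)=O(\varepsilon^{r/(2r-1)})$.*

*Proof.* Take a limit curve with $\|y(t)\|\le D=\|y(0)\|$, where $D$ is the asymptotic error of the sequence. We may assume $D\ge4\varepsilon>0$. Put $T=D/(8\varepsilon)$. Since

$$\frac{d}{dt}\|y\|\le-\chi\|y\|+\varepsilon,$$

we have $\|y\|\ge7D/8$ on $[-T,0]$. The direction $\nu=y/\|y\|$ has speed at most $8\varepsilon/(7D)$ there, so $\|\nu(t)-\nu(0)\|\le1/7$. Consequently $\dot x^T\nu(0)\ge3D/4-\varepsilon\ge D/2$.

Define $L$ by $c_0L^{r-1}D=3\varepsilon$. During $[-T,0]$, the time spent in $\{\|x\|\le L\}$ is at most $4L/D$. Outside that set, $\frac{d}{dt}\|y\|\le-\varepsilon$. Therefore

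$$0\le\|y(0)\|-\|y(-T)\|\le-\varepsilon T+8\varepsilon L/D.$$

This gives $D^2\le64\varepsilon L$, that is, $D^{2r-1}\le C\varepsilon^r$. ∎

*The field (6).* Its second component is positively homogeneous of degree $s$ and smooth away from the origin, so it is $\mathcal C^s$. The matrix $Dh(0)$ is a non-zero nilpotent, so the origin is not normally hyperbolic. Lemma 6 with $r=s$ and Theorem 2(i) give the two bounds.

*The field (7).* Let $\|x\|\le1$. If $x_1^2\ge|x_2|^3/2$, then $x_1^6\ge\max\{|x_1|^9,|x_2|^9/8\}$. Otherwise $|x_1|\le|x_2|$ and $(x_1^2-x_2^3)^2\ge x_2^6/4$. Hence $\chi\ge c\|x\|^9$ on compact sets. Lemma 6 with $r=10$ gives the upper bound.

For the lower bound, put

$$a(t)=2L+L\sin(L^9t),\qquad x=(a^{3/2},a),\qquad y=\dot x.$$

On this closed curve, $\chi=O(L^9)$, $\dot x=O(L^{10})$ and $\ddot x=O(L^{19})$. It is thus a $CL^{19}$-path with $\|y(0)\|\ge L^{10}$. Lemma 2 completes the proof. ∎

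## Appendix F: Proofs of Theorems 4 and 5

*Theorem 4.* Fix a sample path in $\Lambda_Q^\varepsilon$ on which B2 and B3 hold, and on which B1 holds for all points of a countable dense subset of $Q$. Splitting windows shows that $W(\tau)<\infty$ for all $\tau$.

Fix $t>0$ and a finite $t$-net of $Q$ taken from the dense subset. For large $n$, the window from $n$ to $\eta(n,\tau)$ splits into at most $\tau/t+2$ blocks of length at most $t$. Within a block, the iterates move by at most $W(t)+C_Q''\varepsilon t+o(1)$.

In each block, replace the iterates by a net point within $t$ of the first one. Let $L$ be a Lipschitz constant of $h$ on $Q$. For the noise $H^\varepsilon_{i+1}(\theta^\varepsilon_i)-h(\theta^\varepsilon_i)+\rho^\varepsilon_{i+1}$, the left side of (2) is then at most

$$C_Q'\varepsilon(\tau+2t)+(W(\tau)+L\tau)\big(t+W(t)+C_Q''\varepsilon t\big)+C_Q''\varepsilon\tau.$$

Letting $t\to0$ gives A2 with $C_Q=C_Q'+C_Q''$. ∎

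*Theorem 5.* Write the algorithm in the form (8), with $\varepsilon=1-\lambda$ and

$$H_{n+1}(\theta)=\delta_{n+1}(\theta)\sum_{i=0}^n\alpha^{n-i}\nabla_\theta f(\theta,X_i).$$

These functions are uniformly bounded and uniformly Lipschitz on $Q$, so B2 holds.

Apply the ergodic theorem to each lag $n-i$ and bound the tail geometrically. The Cesàro means of $H_n(\theta)$ converge w.p.1 to

$$\sum_{k\ge0}\alpha^kE_\pi\big(\delta_{k+1}(\theta)\nabla_\theta f(\theta,X_0)\big)=\sum_x\pi(x)(f_*(x)-f(\theta,x))\nabla_\theta f(\theta,x)=h(\theta).$$

By D1, $\gamma_n=(c+o(1))/n$ and $\eta(n,\tau)=O(n)$. Summation by parts now gives B1 with $C_Q'=0$.

While the iterates stay in $Q$, their increments tend to zero. Hence

$$\|\rho_{n+1}\|\le C\sum_{k=0}^n\alpha^k\big(1-\lambda^k+\|\theta_n^\lambda-\theta_{n-k}^\lambda\|\big)\le C_Q''(1-\lambda)+o(1),$$

with $C_Q''$ independent of $\lambda$. This gives B3.

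By D2, $J_*$ is locally constant on $E_*$, so $J_*(E_*)$ is countable and A3 holds with $v=J_*$. Since $Dh$ is symmetric, clean equilibria are normally hyperbolic. Theorems 1(i) and 4, together with the boundedness of $\Phi_Q$, give the result. ∎
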